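# Which Linear Constraints Make SemGuS Verification Decidable? A Dichotomy over the Ordered Natural Numbers

Claude

*Autonomous unpublished manuscript*

In Semantics-Guided Synthesis (SemGuS), the user defines a programming language by Constrained Horn Clauses (CHCs), and a program is correct when the least solution of those clauses satisfies a first-order specification. Over linear arithmetic, correctness is undecidable in general, and the known encoding into SMT excludes loops. Anyone who writes a semantics therefore faces a question: *which constraints may the rules use, if every program is to be verifiable against every specification?*

We answer this question for constraints that are conjunctions of linear inequalities over the natural numbers, used together with equality, strict order, and constants. Specifications may use all of linear arithmetic. There are exactly two maximal decidable classes of constraints, which we call *rising* and *falling*. Both strictly extend gap-order constraints. Within either class, every CHC system reaches its least solution in finitely many steps. Verification then reduces to SMT, even with loops and recursion, and synthesis is decidable for specifications in which the semantics occurs only positively. For every other set of such constraints, partial correctness is already undecidable, and verification is exactly as hard as true arithmetic. An effective test on the facets of the constraints tells the two cases apart.

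## 1 INTRODUCTION

A synthesizer must be able to recognize a correct program when it finds one. In the SemGuS framework of Kim et al. [12], this task is unusual because the programming language is part of the input. The user supplies a grammar, CHCs that give each production its meaning, and a specification about the least solution of those CHCs.

Murphy et al. [18] studied the resulting verification problem and gave three encodings of it. A semantics that is not recursive on the program is unfolded into a quantified SMT formula. A specification that uses the semantics only negatively becomes a CHC satisfiability query. The remaining problems, including total correctness and commutativity of loops, are sent to the fixed-point logic $\mu$CLP [24]. Over linear arithmetic, only the first encoding ends in a decidable logic, and it does not apply to loops.

A user who wants both loops and a decision procedure can instead restrict the constraints that occur in the semantic rules. Two extremes are classical. The exact increment $y=x+1$ gives counter machines. *Gap-order* constraints $y\ge x+c$, with $c\ge0$, give least solutions that can be computed in closed form [20]. Infinitely many other choices are possible, such as $z\ge x+y$, $y\le 2x$, and $2y\le x+z$. To our knowledge, no general criterion was known that separates the decidable choices from the others.

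This paper gives such a criterion for all conjunctions of linear inequalities over $\mathbb N$, assuming that equality, strict order, and constants are available. A *rising* rule bounds a variable from below by a monotone function of variables that are no larger. A *falling* rule bounds a variable from above by a monotone function of variables that are no smaller. *Verification is decidable exactly when all the constraints can be built from rising rules, or all can be built from falling rules.* In that case, unrolling into SMT always succeeds. Otherwise verification has no computable reduction to CHC satisfiability, or to any other problem in the arithmetical hierarchy.

*Contributions.*

- We prove that CHCs over rising constraints, and CHCs over falling constraints, converge in finitely many steps. For constraints definable in linear arithmetic, we obtain decision procedures for verification and for synthesis from positive specifications (§4.1).
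- We show that if any CHC system over such definable constraints fails to converge, then verification is as hard as true arithmetic, provided that strict order is available (§4.2).
- We give an effective facet test for conjunctions of linear inequalities, and prove that every failure of the test makes partial correctness undecidable (§4.3).
- We list the decidable single inequalities explicitly, and transfer the classification to the integers when $x+y=0$ is an allowed constraint (§5).

§6 covers related work, and §7 states what remains open. Appendix A contains the proofs.

## 2 OVERVIEW

Three examples show the main ideas. All variables range over $\mathbb N$.

### 2.1 Backoff: A Loop That Reduces to SMT

Consider a language of retry policies whose state $(a,b)$ holds the two latest delays. The command `grow` picks a new delay that is at least their sum, and `repeat` runs its body any number of times.

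$$
\begin{aligned}
Sem(\texttt{grow},a,b,a',b')&\leftarrow a'=b\wedge b'\ge a+b\\
Sem(\texttt{repeat }s,a,b,a',b')&\leftarrow a'=a\wedge b'=b\\
Sem(\texttt{repeat }s,a,b,a',b')&\leftarrow Sem(s,a,b,c,d)\wedge Sem(\texttt{repeat }s,c,d,a',b')
\end{aligned}
$$

The program `repeat grow` has derivations of unbounded height, and its constraint is not gap-order. Two iterations give $a'\ge a+b\wedge b'\ge a'+b$. Three give $a'\ge a+2b\wedge b'\ge a'+a+b$, which implies the former. The loop is therefore exactly the disjunction of its zero-, one-, and two-iteration formulas. We may substitute that disjunction into any specification, whatever its quantifiers and polarities.

This convergence is forced by the shape of $b'\ge a+b$. Eliminating intermediate variables yields lower bounds that are terms built from monotone functions, each at least as large as its arguments. Such terms are well-quasi-ordered, so new behaviors cannot keep appearing.

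### 2.2 Two Decidable Constraints That Cannot Be Combined

The constraint $x+y\le z$ is rising. The constraint $3z\le x+y\wedge z\le x\wedge z\le y$ is falling. Each is decidable alone. Together they define

$$\exists m.\ (3w\le u+m\wedge w\le u\wedge w\le m)\ \wedge\ (m+v\le w')\ \wedge\ u<v .$$

Let the semantics carry $w,w'$ along unchanged, and let the specification consider only the case $w'=3w+1$. The formula then implies $v=u+1$, and it permits this step whenever $w\le u\le 2w$. We have an exact counter in an arbitrarily large window.

### 2.3 Approximate Doubling Is Enough

Rounding usually prevents such an exact construction. What we can extract from every remaining set of constraints is a relation that permits all steps $v\le 2u$ and forbids all steps $v>Ku$, for some constant $K$.

This relation seems to give only upper bounds, but recursion turns it into a lower bound. A predicate that counts $u$ down by approximate halving, and makes several recursive calls each time, can force a large gap between two other variables. In this way we compute exponentials approximately from both sides. The errors are large, but they do not change the height of a tower of exponentials, and we store counters in that height.

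## 3 SEMGUS OVER A CONSTRAINT LANGUAGE

### 3.1 Constraints and Least Solutions

We write LIA for the first-order theory of $(\mathbb N,+,<)$, which is decidable. *True arithmetic* is the first-order theory of $(\mathbb N,+,\times)$.

*Definition 3.1 (Constraint language).* A *constraint language* $\Gamma$ consists of the *base relations* $x=y$, $x<y$, and $x=c$ for $c\in\mathbb N$, together with finitely many further relations on $\mathbb N$. It is *definable* if each relation is given by an LIA formula. It is *polyhedral* if each is given by a conjunction of linear inequalities with rational coefficients.

Each problem uses finitely many constraints, so an infinite set of constraints is classified by its finite subsets.

*Definition 3.2 (CHC system, convergence).* A *CHC system over $\Gamma$* is a finite set of clauses $P(\bar x)\leftarrow\beta$, where $\beta$ is a conjunction of predicate atoms and $\Gamma$-atoms. All arguments are variables. The *stage* $P^0$ is empty, and $P^{n+1}$ is obtained by applying the clauses once to the $n$-th stages. The least solution is $\bigcup_nP^n$. The system *converges* if there is an $n$ with $P^n=P^{n+1}$ for all $P$.

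We use disjunction, $\le$, and constant arguments as abbreviations. A *pp-formula* is an existentially quantified conjunction of atoms.

### 3.2 Specifications and SemGuS Problems

*Definition 3.3 (SemGuS problem over $\Gamma$).* A problem has three parts.

- A regular tree grammar with a start nonterminal. Programs are its derivation trees.
- A relation $Sem_A(t,\bar x)$ for each nonterminal $A$, and CHCs over $\Gamma$ for each production $A\to\sigma(A_1,\dots,A_n)$. The bodies may apply semantic relations to the term $\sigma(t_1,\dots,t_n)$ itself and to its children $t_i$.
- A specification $\varphi$, which is an LIA sentence that may contain atoms $Sem(f,\bar x)$ for the start nonterminal.

We write $[\![t]\!]$ for the relation that the least solution assigns to $t$. *Verification* asks whether $\varphi$ holds when $Sem(f,\cdot)$ is interpreted as $[\![t]\!]$, for a given $t$. *Realizability* asks whether some program satisfies $\varphi$.

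Thus $\Gamma$ restricts the semantics and does not restrict the specification. A *safety* specification has the form $\forall\bar x.\,Sem(f,\bar x)\Rightarrow\psi(\bar x)$ with $\psi$ in LIA. It expresses partial correctness, and verifying it is CHC satisfiability with an LIA query. A specification is *positive* if $Sem$ occurs only under an even number of negations. The total-correctness specification in [18, §2.2] is positive.

For a fixed program, introducing one predicate per subterm gives a CHC system over $\Gamma$. This is the reification of [18, §5]. Conversely, every CHC system over $\Gamma$ is the semantics of a one-program language: merge its predicates into one relation, using a constant as a tag. Verification over $\Gamma$ is therefore the problem of evaluating first-order sentences in least solutions of CHC systems over $\Gamma$.

### 3.3 Rising and Falling Constraints

*Definition 3.4 (Rising, falling).* Let $m\ge1$.

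- A *rising rule* is a relation $z\ge f(\bar x)$, where $f:\mathbb N^m\to\mathbb N\cup\{\infty\}$ is monotone and $f(\bar x)\ge\max\bar x$.
- A *falling rule* is a relation $z\le f(\bar x)$, where $f:\mathbb N^m\to\mathbb N\cup\{-\infty\}$ is monotone and $f(\bar x)\le\min\bar x$.

A relation is *rising* if it is a finite disjunction of finite conjunctions of rising rules, in which variables may repeat. A language is rising if all its relations are. *Falling* relations and languages are defined in the same way.

*Example 3.5.* For rational $a_i\ge0$ and any rational $c$, the relations

$$z\ge \sum_i a_ix_i+c\ \wedge\ \bigwedge_i z\ge x_i\qquad\text{and}\qquad z\le \sum_i a_ix_i+c\ \wedge\ \bigwedge_i z\le x_i$$

are a rising rule and a falling rule, respectively. The base relations, gap-order constraints, and $y\ge 2x$ are both rising and falling. So is every unary predicate $U$, because $U(z)$ is equivalent to $z\ge\min\{y\in U:y\ge z\}$ and to $z\le\max\{y\in U:y\le z\}$.

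## 4 CLASSIFYING CONSTRAINT LANGUAGES

**THEOREM 4.1 (DICHOTOMY).** *Let $\Gamma$ be a polyhedral constraint language over $\mathbb N$.*

*(A) If $\Gamma$ is rising or falling, then every CHC system over $\Gamma$ converges, verification is decidable, and realizability is decidable for positive specifications.*

*(B) Otherwise, verification of safety specifications is $\Pi^0_1$-complete, verification of arbitrary specifications is many-one equivalent to true arithmetic, and realizability is undecidable for positive specifications.*

*Given $\Gamma$, it is decidable which case holds.*

The next three subsections state the results from which the theorem follows.

### 4.1 Deciding Rising and Falling Problems with SMT

The decidable side rests on a finiteness property that does not require linearity.

**THEOREM 4.2 (RISING AND FALLING RULES ARE WELL-QUASI-ORDERED).** *Let $\Delta$ be a finite set of rising rules, or a finite set of falling rules. Let $X_0,X_1,\ldots\subseteq\mathbb N^k$ each be a union of relations that are pp-definable from $\Delta$. Then $X_i\supseteq X_j$ for some $i<j$.*

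The procedure UNROLL computes the stages of a CHC system as LIA formulas, and stops when two consecutive stages are equivalent. To verify a program, we apply UNROLL to its reified semantics and substitute the result into the specification. To synthesize one, we enumerate bottom-up and discard subsumed programs.

```
1 Procedure SATURATE(grammar, rules, φ)
2    L_A ← ∅ for each nonterminal A
3    while some production A → σ(A1,…,An) and programs ti ∈ L_Ai give
          t = σ(t1,…,tn) with ⟦t⟧ ⊈ ⟦s⟧ for all s ∈ L_A do    // via UNROLL
4       L_A ← L_A ∪ {t}
5    return a program in L_start that satisfies φ, or "unrealizable"
```

**THEOREM 4.3 (UNROLL AND SATURATE ARE DECISION PROCEDURES).** *If $\Gamma$ is rising or falling, then every CHC system over $\Gamma$ converges. If $\Gamma$ is also definable, then UNROLL decides verification, and SATURATE decides realizability for positive specifications.*

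### 4.2 When Unrolling Fails

One might hope that a stronger solver could decide some languages on which UNROLL diverges. The next theorem rules this out for all definable languages, polyhedral or not.

**THEOREM 4.4 (NONCONVERGENCE YIELDS TRUE ARITHMETIC).** *Let $\Gamma$ be a definable constraint language. If some CHC system over $\Gamma$ does not converge, then verification over $\Gamma$ is many-one equivalent to true arithmetic. Hardness holds for one fixed program and semantics.*

### 4.3 The Facet Test

A nonempty rational polyhedron $Q$ is the sum of a polytope and a cone $C$. The cone $C$ is its *recession cone*, the set of directions in which $Q$ is unbounded.

*Definition 4.5 (Piece).* A *piece* is a nonempty set $S=Q\cap\mathbb Z^n$ with $n\ge1$, where $Q$ is a rational polyhedron such that

- $Q$ satisfies $x_1\ge0$ and $x_{i+1}\ge x_i+1$ for all $i<n$, and
- no coordinate vanishes identically on the recession cone $C$ of $Q$.

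Every polyhedral relation $R$ decomposes effectively into pieces. Split on the ordering of its arguments, merge equal variables, and discard cases with no integer point. If a coordinate vanishes on the recession cone, it is bounded, so split on its value, substitute, and repeat.

This writes $R$ as a finite disjunction of conjunctions, each consisting of base relations and at most one piece. Each piece is pp-definable from $R$ and the base relations. The *pieces of $\Gamma$* are those obtained from its non-base relations.

*Definition 4.6 (Facet test).* A vector is *sorted* if each of its negative entries comes before each of its positive entries. A *normal* of a piece is an integer vector $a$ such that $a\cdot x\ge0$ defines a facet of its cone. A polyhedral language *passes the facet test* if:

1. the cone of every piece is full-dimensional;
2. every normal is sorted; and
3. either every normal has at most one positive entry, or every normal has at most one negative entry.

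The two constraints in §2.2 have the normals $(-1,-1,1)$ and $(-3,1,1)$, so together they violate condition 3. The constraints $y\le 2x$ and $2y\le x+z$ have the unsorted normals $(2,-1)$ and $(1,-2,1)$. The constraint $y\le x+1$ violates condition 1.

All three kinds of failure lead to the same object.

*Definition 4.7 (Step, weak doubling).* An *$(f,g)$-step* consists of a relation $E(x,y,\bar w)$ defined by a CHC system over $\Gamma$, a sign $\epsilon\in\{1,-1\}$, and integer affine functions $o_N$ and $\bar w_N$ of $N\in\mathbb N$. Write

$$E_N(u,v)\ \triangleq\ E(o_N+\epsilon u,\ o_N+\epsilon v,\ \bar w_N),$$

which is false if an argument is negative. For all integers $u,v\ge1$ we require:

- if $E_N(u,v)$ holds for some $N$, then $v\le g(u)$; and
- if $v\le f(u)$, then $E_N(u,v)$ holds for all sufficiently large $N$.

A *weak doubling* is a $(2u,Ku)$-step for some constant $K$.

**THEOREM 4.8 (THE FACET TEST IS EXHAUSTIVE).** *A polyhedral language that passes the facet test is rising or falling. A polyhedral language that fails it has a weak doubling.*

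**THEOREM 4.9 (WEAK DOUBLING IS UNDECIDABLE).** *If a definable language has a weak doubling, then verification of safety specifications is $\Pi^0_1$-complete, and realizability is undecidable for positive specifications.*

## 5 CONSEQUENCES

For constraints that are single inequalities, the classification can be read directly from the coefficients.

**COROLLARY 5.1 (SINGLE INEQUALITIES).** *Suppose that each non-base relation of $\Gamma$ is one linear inequality over $\mathbb N$. Then case (A) holds if and only if each of these inequalities has one of the following forms:*

- *$a\cdot x\ge c$, where all nonzero coefficients have the same sign; or*
- *$z\ge a_1x_1+\dots+a_mx_m+c$, where the variables are distinct, all $a_i\ge1$, and $c>-1$ if some $a_i=1$.*

**COROLLARY 5.2 (INTEGERS WITH NEGATION).** *Let $\Gamma$ be a finite set of polyhedral relations over $\mathbb Z$, used together with $=$, $<$, constants, and $x+y=0$. Let $|\Gamma|$ be the language over $\mathbb N$ with the relations $R(s_1u_1,\dots,s_nu_n)$, for $R\in\Gamma$ and $s\in\{1,-1\}^n$. The conclusions of case (A) hold for $\Gamma$ if $|\Gamma|$ is rising or falling. Those of case (B) hold otherwise.*

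Unary LIA predicates, such as congruences, can be added on the decidable side by Example 3.5 and Theorem 4.3. Universal quantifiers in rule bodies, as in the SemGuS$^\mu$ extension of [18], cannot be added. With them the base relations already define the successor, by $x<y\wedge\forall z.\,(z\le x\vee y\le z)$.

## 6 RELATED WORK

*Verification for SemGuS.* Murphy et al. [18] formulated the problem studied here, and observed that positive occurrences of the semantics take it outside the usual CHC queries. They choose an encoding from the recursion in the semantics and the polarity of the specification. We leave both unrestricted and classify the constraints. Solvers for $\mu$CLP [15, 24] accept far more problems than our procedures do, and are necessarily incomplete.

*Datalog with Arithmetic Constraints.* The closest work is by Revesz. He proved closed-form evaluation for gap-order constraints [20], and later for half-addition constraints and for certain inequalities with coefficients of one sign [21]. Grohe and Schwandtner [6] proved that Datalog is uniformly bounded on linear orders. Mayr and Totzke [16] showed that gap-order reachability remains decidable under nested negation. Our termination argument follows the well-quasi-order method used for gap-order constraints, with terms in place of vectors of gaps. Over $\mathbb N$, each of our classes contains all these constraints, and Theorem 4.1 shows that the two classes are the only maximal ones. Over $\mathbb Z$ without negation, Revesz's one-sign classes lie outside our classification.

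*Restrictions on Clauses and Predicates.* Cox et al. [4] restrict how variables are used and passed. Limit Datalog [10] and its generalization [2] require predicates to be closed upward or downward in their numeric arguments. Those approaches admit constraints that we exclude. We admit arbitrary clauses and predicates.

*Constraint Dichotomies.* The form of Theorem 4.1 goes back to Schaefer [22], and our two classes resemble his Horn and dual-Horn cases. Bodirsky et al. [1] classify the complexity of certain families of integer constraints without recursion. Our use of least witnesses is familiar from min- and max-closed constraints [9]. Rising functions are essentially Knuth's superior functions [13]. That the terms they generate are well-quasi-ordered is Higman's theorem [8], which we use in the stronger form provided by Nash-Williams's theory [19]. Computing functions from one side only is the idea of Rabin's weak computers, as presented by Hack [7].

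*Decidability of Synthesis.* Caulfield et al. [3] study decidability of syntax-guided synthesis over several theories. Kim [11] proves $\Sigma^0_3$-completeness for an imperative language. Krogmeier and Madhusudan [14] decide learning from examples when the semantics can be evaluated by tree automata. SATURATE allows quantified positive specifications and infinitely many inequivalent programs.

## 7 CONCLUSION

For conjunctions of linear inequalities over the ordered natural numbers, the boundary of decidable SemGuS verification is now explicit. Rising semantics and falling semantics can always be unrolled into SMT. Every other choice of constraints can simulate counter machines and express true arithmetic.

We have not classified languages without strict order, or integer languages without negation. We give no complexity bound for UNROLL. On the decidable side, enumeration semi-decides realizability for all specifications, but we prove decidability only for positive ones.

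## A PROOFS OF THEOREMS

### A.1 Theorem 4.2 (Rising and Falling Rules Are Well-Quasi-Ordered)

For infinite $X\subseteq\mathbb N$, let $[X]^\omega$ be the space of its infinite subsets, and write $Y^-=Y\setminus\{\min Y\}$. An *array* in a quasi-order $(Q,\preceq)$ is a Borel map $g:[X]^\omega\to Q$, with $Q$ discrete. It is *bad* if $g(Y)\not\preceq g(Y^-)$ for all $Y$. A *better-quasi-order* (bqo) is a quasi-order with no bad array. We use three standard facts [5, 19, 23].

- **(B1)** Every infinite sequence in a bqo has $q_i\preceq q_j$ for some $i<j$. Being a bqo is preserved by finite disjoint unions, by pulling the order back along a map, and by passing to downward-closed subsets ordered by inclusion.
- **(B2)** Every Borel coloring of $[X]^\omega$ with finitely many colors is constant on $[X']^\omega$ for some infinite $X'\subseteq X$.
- **(B3)** Let $\lhd$ be a well-founded strict partial order contained in $\preceq$. If a bad array exists, then there is a *minimal* one $g$, on some $[X]^\omega$. That is, no bad array $h$ on $[X']^\omega$, with $X'\subseteq X$, satisfies $h(Y)\lhd g(Y)$ for all $Y$.

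PROOF. Suppose the rules are rising. We may assume that $\Delta$ contains $z\ge x$.

*Terms form a bqo.* Consider terms built from variables $y_0,\dots,y_{k+1}$ and the finitely many functions in $\Delta$. A function returns $\infty$ if an argument is $\infty$. Put $s\preceq t$ if $s(\bar c)\le t(\bar c)$ for all $\bar c\in\mathbb N^{k+2}$. Since $f(\bar x)\ge\max\bar x$, the proper-subterm order $\lhd$ is contained in $\preceq$.

Suppose $g$ is a minimal bad array of terms. By (B2), we can shrink its domain so that all values have the same root symbol. This symbol is not a variable, because $g$ is bad. By monotonicity, each $Y$ has a least argument position $i$ with $g(Y)_i\not\preceq g(Y^-)_i$. By (B2), we can make $i$ constant. Then $Y\mapsto g(Y)_i$ is bad, contradicting minimality.

*A pp-formula is a set of term inequalities.* Let $q(y_1,\dots,y_k)$ be a pp-formula over $\Delta$. Form $q^+(y_0,\dots,y_{k+1})$ by adding the atoms $y_0\le v\le y_{k+1}$ for each bound variable $v$. Then $q$ is equivalent to $\exists y_0,y_{k+1}.\,q^+$.

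Assign to the variables of $q^+$ the least sets of terms $D(v)$ such that

- $y_j\in D(y_j)$, and
- $f(t_1,\dots,t_m)\in D(z)$ whenever $z\ge f(x_1,\dots,x_m)$ is an atom and $t_i\in D(x_i)$ for all $i$.

We claim that

$$q^+(\bar c)\iff t(\bar c)\le c_j\ \text{ for all } j \text{ and all } t\in D(y_j).\tag{1}$$

If $\nu$ is a satisfying assignment, induction gives $t(\bar c)\le\nu(v)$ for all $t\in D(v)$. This proves the forward direction.

Conversely, assume the right side. For a bound variable $v$, the added atoms ensure that $D(v)$ is nonempty and that its values at $\bar c$ are at most $c_{k+1}$. Hence $\nu(v)=\max\{t(\bar c):t\in D(v)\}$ exists for every variable, and $\nu(y_j)=c_j$. For an atom $z\ge f(\bar x)$, choose $t_i\in D(x_i)$ attaining $\nu(x_i)$. Then $f(\bar t)\in D(z)$, so $\nu$ satisfies the atom.

*Conclusion.* Define the *profile* of $\bar c$ as $\{(j,t):t(\bar c)\le c_j\}$. It is a downward-closed subset of $k+2$ disjoint copies of the terms. By (B1), inclusion of profiles is a bqo on $\mathbb N^{k+2}$.

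By (1), each $q^+$ is upward closed in this order. Hence each $X_i$ is the projection of an upward-closed set $X_i^+$. Applying (B1) to the complements gives $i<j$ with $X_i^+\supseteq X_j^+$, and therefore $X_i\supseteq X_j$.

For falling rules, reverse every inequality between values, replace $\infty$ by $-\infty$ and maxima by minima, and exchange the roles of $y_0$ and $y_{k+1}$. □

### A.2 Theorem 4.3 (UNROLL and SATURATE Are Decision Procedures)

PROOF. A CHC system or SemGuS problem uses finitely many relations of $\Gamma$. Let $\Delta$ contain the rules that define them and equality. Every stage, and every relation $[\![t]\!]$, is a union of relations that are pp-definable from $\Delta$.

The stages of each predicate form an increasing chain, which stabilizes by Theorem 4.2. Hence the system converges. If $\Gamma$ is definable, each stage is a computable LIA formula. The stopping test of UNROLL and the final verification query are then decidable.

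In SATURATE, no program added to $L_A$ is subsumed by an earlier member. By Theorem 4.2, each $L_A$ is finite, so the procedure terminates.

The relation $[\![\sigma(t_1,\dots,t_n)]\!]$ is the least fixed point of an operator that depends on the children only through the relations $[\![t_i]\!]$, and is monotone in them. Induction on programs now shows that, on termination, each program $t$ derived from $A$ satisfies $[\![t]\!]\subseteq[\![s]\!]$ for some $s\in L_A$. A positive specification that holds for $t$ also holds for $s$. □

### A.3 Theorem 4.4 (Nonconvergence Yields True Arithmetic)

PROOF. Least solutions are uniformly recursively enumerable, so verification reduces to true arithmetic.

For the converse, fix a system that does not converge. Its tuples of stages $(P^n)_P$ are pairwise distinct. A *clock* is a triple $c=(i,j,m)$, with weight $|c|=im+j$. Using only base relations, define

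$$(i,j,m)\succ(i',j',m')\ \triangleq\ m'=m\wedge\big((i'=i\wedge j'<j)\vee(i'<i\wedge j'<m)\big).$$

Every move lowers the weight. From a clock of positive weight, some move lowers it by exactly one.

Replace each clause $P(\bar x)\leftarrow\beta$ by $\hat P(\bar x,c)\leftarrow c\succ c'\wedge\hat\beta$. Here $\hat\beta$ replaces each predicate atom $R(\bar y)$ by $\hat R(\bar y,c')$. Induction on the weight gives $\hat P(\cdot,c)=P^{|c|}$. Therefore

$$i\cdot m=k\iff\bigwedge_P\forall\bar x.\ \big(\hat P(\bar x,i,0,m)\Leftrightarrow\hat P(\bar x,0,k,0)\big).$$

Specifications over this one system can thus express every sentence of arithmetic. □

### A.4 Programming with Steps

Given an $(f,g)$-step $E$, we will write CHC systems over the *positive* integers that use $=$, $<$, constants, and $E$. Such a system translates into one over $\Gamma$ as follows.

Represent $u$ by $o_N+\epsilon u$, and reverse all comparisons if $\epsilon=-1$. Give every predicate extra arguments, passed on unchanged, for $\bar w_N$ and for the representations of the constants used, including $1$. Constrain each variable to be at least $1$. The intended values of the extra arguments are affine in $N$.

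Derivations are finite, so Definition 4.7 gives the following *transfer principle*.

- A fact derivable for the intended arguments at some $N$ is derivable in the *generous reading*, where $E(u,v)$ means $v\le g(u)$.
- A fact derivable in the *strict reading*, where $E(u,v)$ means $v\le f(u)$, is derivable for the intended arguments at all large $N$.

**LEMMA A.1.** *A language has a weak doubling if it has a $(u+1,u+K)$-step, or a $(\kappa u+1,Ku)$-step with $\kappa>1$.*

PROOF. In the first case, use

$$It(c,u,v)\leftarrow E(u,v),\qquad It(c,u,v)\leftarrow c'<c\wedge It(c',u,w)\wedge E(w,v).$$

The relation $It(u,u,v)$ allows up to $u$ steps. It implies $v\le(K+1)u$ in the generous reading, and follows from $v\le2u$ in the strict reading.

In the second case, the strict reading allows a step from $u$ to $\lceil\kappa u\rceil$. Compose $E$ with itself $r$ times, where $\kappa^r\ge2$. The result is a $(2u,K^ru)$-step. □

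### A.5 Theorem 4.8 (The Facet Test Is Exhaustive)

We first isolate the part of a piece that behaves like a single inequality.

*Definition A.2 (Wall).* Let $S$ be a piece with cone $C$. Let $a$ be an integer vector with support $I$, where $|I|\ge2$, and suppose $a\cdot x\ge0$ on $C$. Put $F=\{x\in C:a\cdot x=0\}$, and let $\pi$ be the projection onto the coordinates in $I$. We call $a$ a *wall* if $\pi(F)$ spans the hyperplane $H=\{p\in\mathbb R^I:a\cdot p=0\}$. A wall is *trivial* if it is a multiple of a difference of two unit vectors.

There are two sources of walls.

- If $C$ is full-dimensional, every normal with at least two nonzero entries is a wall.
- Otherwise, call a nonzero integer vector of minimal support in $C^\perp$ a *circuit*. Its support $I$ has at least two elements, because no coordinate vanishes on $C$. The vectors in $C^\perp$ supported on $I$ are its multiples. Hence a circuit and its negation are both walls.

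For a wall, let $\Omega$ be the image under $\pi$ of the relative interior of $F$. It is nonempty, open in $H$, and closed under positive scaling. A linear function that is nonnegative on $\Omega$ and nonzero on $H$ is positive on $\Omega$. Thus the points of $\Omega$ have positive coordinates, and so $a$ has entries of both signs. If $a$ is nontrivial, the coordinates of each point of $\Omega$ are strictly increasing.

Define the following relation on $\mathbb N^I$:

$$W(\bar y)\ \triangleq\ \exists\bar x\in S.\ \bigwedge_{a_i>0}x_i\le y_i\ \wedge\bigwedge_{a_i<0}y_i\le x_i .$$

**LEMMA A.3.** *For each wall there is an integer $B\ge0$ such that:*

1. *$W(\bar y)$ implies $a\cdot\bar y\ge-B$; and*
2. *if $p\in\Omega$ and $\xi$ are integer vectors with $a\cdot\xi\ge B$, then $W(Np+\xi)$ holds for all large $N$.*

PROOF. The function $a\cdot x$ is bounded below on $S$, because it is nonnegative on $C$. This gives (1) for large $B$.

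For (2), let $V$ be the span of $F$. It is a rational subspace, so there is a $D$ such that every point of $V$ is within sup-distance $D$ of $V\cap\mathbb Z^n$. Fix $b\in S$, and take $B\ge\|a\|_1(D+\|b\|_\infty)$.

Let $s$ be the sign vector of $a$ on $I$, and put $t=a\cdot\xi/\|a\|_1$. Then $\xi-ts\in H$, so $\xi-ts=\pi(e)$ for some $e\in V$. Choose $\hat p$ in the relative interior of $F$ with $\pi(\hat p)=p$. Choose $x_N\in V\cap\mathbb Z^n$ within distance $D$ of $N\hat p+e$.

Since $x_N/N\to\hat p$ inside $V$, we have $x_N\in F$ for large $N$, and then $b+x_N\in S$. The vector $(Np+\xi)-\pi(b+x_N)$ differs from $ts$ by at most $D+\|b\|_\infty\le t$ in each coordinate. It therefore has the signs that $W$ requires. □

A *link* consists of a wall with $|I|\ge3$, an ordered pair $(i,j)$ of distinct indices in $I$, and an integer point $p\in\Omega$. Its *source* is $p_i$, its *target* is $p_j$, and its *coefficients* are $(\alpha,\beta)=(a_i,a_j)$.

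A *cycle* is a sequence of links $1,\dots,r$, possibly from different pieces, with $\alpha_1>0$. For each $s$, with indices taken cyclically, the target of link $s$ must equal the source of link $s+1$, and $\beta_s\alpha_{s+1}$ must be negative.

**LEMMA A.4.** *A language that has a cycle has a weak doubling.*

PROOF. For each link, choose a third index $l\in I$. Treat the arguments of $W$ other than $i,j$ as parameters. Give them their values in $Np$, except that argument $l$ is shifted by $\operatorname{sgn}(a_l)(B+|\alpha|+|\beta|)$. Write the two remaining arguments as $Np_i+\xi$ and $Np_j+\eta$. By Lemma A.3, the resulting relation

- implies $\alpha\xi+\beta\eta\ge-K_0$, for a constant $K_0$ independent of $N$, and
- holds for all large $N$ if $\alpha\xi+\beta\eta\ge-|\alpha|-|\beta|$.

Compose these relations around the cycle. Sources and targets match, so the successive variables have well-defined offsets $\xi_0,\dots,\xi_r$. Both $\xi_0$ and $\xi_r$ are measured from $o_N=Nq$, where $q$ is the first source.

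Put $\mu_s=\prod_{t\le s}(-\alpha_t/\beta_t)$ and $\kappa=\mu_r$. Then $\alpha_s\mu_{s-1}+\beta_s\mu_s=0$, and the sign conditions give $\kappa>0$. The same conditions let us eliminate $\xi_1,\dots,\xi_{r-1}$ by a positive combination of the $r$ implied inequalities. So the composition implies

$$\xi_r\le\kappa\xi_0+K$$

for a constant $K\ge0$.

Conversely, suppose $\xi_r\le\kappa\xi_0+1$. Choose $\xi_s=\lfloor\mu_s\xi_0\rfloor$ for $0<s<r$. Then $\alpha_s\xi_{s-1}+\beta_s\xi_s\ge-|\alpha_s|-|\beta_s|$ for every $s$, using $\beta_r<0$ for the last link. The composition therefore holds for all large $N$.

If $\kappa\ge1$, this is one of the steps in Lemma A.1, with $\epsilon=1$. If $\kappa<1$, exchange the two arguments and take $\epsilon=-1$, so that $u=-\xi_r$ and $v=-\xi_0$. The relation then implies $v\le(u+K)/\kappa$, and holds for large $N$ when $v\le u/\kappa+1$. Lemma A.1 applies again. □

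**LEMMA A.5.** *A language with a nontrivial unsorted wall has a weak doubling.*

PROOF. *Case 1: all positive entries precede all negative entries.* Let $E(x,y)$ be $W$ with $x$ in every positive position and $y$ in every negative position. By Lemma A.3(1), $E(x,y)$ implies $y\le\|a\|_1x+B$.

Fix an integer point $p\in\Omega$ and an integer vector $\xi$ with $a\cdot\xi\ge B$, and let $c=\|\xi\|_\infty$. Let $p_+$ be the largest coordinate of $p$ in a positive position, and $p_-$ the smallest in a negative position. Then $p_+<p_-$.

By Lemma A.3(2) and the monotonicity of $W$, for large $n$ we have $E(x,y)$ whenever $x\ge np_++c$ and $y\le np_--c$. Take $n=\lfloor(x-c)/p_+\rfloor$, and fix $\kappa$ with $1<\kappa<p_-/p_+$. It follows that there is a constant $o$ such that $E(x,y)$ holds whenever $x>o$ and $y\le\kappa x+1$. With $o_N=o$, this is a $(\kappa u+1,Ku)$-step for some $K$, and Lemma A.1 applies.

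*Case 2: some negative entry precedes a positive entry.* There are indices $i<j$ with $a_i>0>a_j$, and indices $j'<i'$ with $a_{i'}>0>a_{j'}$. In particular, $|I|\ge3$. Fix a link on $(i',j')$. Its ratio of target to source is a rational $\delta<1$.

The map $p\mapsto(p_i,p_j)$ takes $H$ onto $\mathbb R^2$. Hence the ratios $p_j/p_i$ on $\Omega$ include an interval $(\rho,\rho')$ with $1<\rho<\rho'$. Each rational in this interval is attained at a rational point of $\Omega$, and so at an integer point.

Choose $n$ with $(\rho'/\rho)^n>1/\delta$. Then some power $\delta^{-h}$ with $h\ge1$ lies in $(\rho^n,\rho'^n)$. This power is a product of $n$ rationals in $(\rho,\rho')$: choose $n-1$ of them close to its $n$-th root, and solve for the last.

Take $n$ links on $(i,j)$ with these ratios, followed by $h$ links on $(i',j')$ with ratio $\delta$. Rescale their points so that consecutive links match, and clear denominators. The ratios multiply to $1$, and every link has $\alpha>0>\beta$. This is a cycle, so Lemma A.4 applies. □

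**LEMMA A.6.** *A language has a weak doubling if it has a wall $a$ with two positive entries and a wall $a'$ with two negative entries.*

PROOF. Both walls have at least three nonzero entries. Let $a_i,a_j>0$ and $a'_k,a'_l<0$, and choose integer points $p\in\Omega$ and $p'\in\Omega'$ for the two walls. The following links form a cycle, so Lemma A.4 applies.

| Wall | Indices | Point | Source | Target |
|---|---|---|---|---|
| $a$ | $(i,j)$ | $p'_k\,p$ | $p_ip'_k$ | $p_jp'_k$ |
| $a'$ | $(k,l)$ | $p_j\,p'$ | $p_jp'_k$ | $p_jp'_l$ |
| $a$ | $(j,i)$ | $p'_l\,p$ | $p_jp'_l$ | $p_ip'_l$ |
| $a'$ | $(l,k)$ | $p_i\,p'$ | $p_ip'_l$ | $p_ip'_k$ |

□

PROOF OF THEOREM 4.8. *Suppose the test passes.* Write a piece as $S=(Q_0+C)\cap\mathbb Z^n$, where $Q_0$ is a polytope and $C$ is generated by integer vectors $g_1,\dots,g_r$. Let $Z$ be the finite set of integer points in $Q_0+\sum_i[0,1]g_i$. Subtracting integer multiples of the generators gives

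$$S=\bigcup_{b\in Z}\big(b+(C\cap\mathbb Z^n)\big)=\bigcup_{b\in Z}\{x\in\mathbb Z^n: a\cdot x\ge a\cdot b\text{ for all normals }a\}.$$

We may conjoin $x_1<\dots<x_n$ to each disjunct. Since $C$ is full-dimensional and lies in the nonnegative orthant, every normal has a positive entry. A normal with no negative entry has just one nonzero entry, so its inequality is unary.

Suppose every normal has exactly one positive entry. Sortedness says that each non-unary inequality bounds its largest variable from below. Together with the order constraints, it is a rising rule as in Example 3.5. If instead every normal has at most one negative entry, each non-unary inequality bounds its smallest variable from above, and gives a falling rule. So $\Gamma$ is rising or falling.

*Suppose condition 1 fails* for a piece $S$. If some circuit $a$ is nontrivial, then one of the walls $a$ and $-a$ is unsorted, and Lemma A.5 applies.

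Otherwise all circuits are trivial. They span $C^\perp$, so the all-ones vector $\mathbf 1$ lies in the span of $C$. Also $x_i=x_j$ on $C$ for some $i<j$, so $1\le x_j-x_i\le K$ on $S$ for some $K$.

Take $b\in S$ and an integer point $p$ in the relative interior of $C$. Then $p_i>0$, and $b+Np+r\mathbf 1\in S$ for all $0\le r<p_i$ and all large $N$. Hence $x_i$ takes every value above some constant $o$. With $o_N=o$, the relation

$$E(x,y)\ \triangleq\ \exists\bar z\in S.\ z_i=x\wedge y\le z_j$$

is a $(u+1,u+K)$-step. Apply Lemma A.1.

*Suppose condition 1 holds and condition 2 fails.* Unary normals are sorted. So are trivial ones, because $C$ is full-dimensional and satisfies $x_1\le\dots\le x_n$. The unsorted normal is therefore a nontrivial wall, and Lemma A.5 applies.

*Suppose condition 1 holds and condition 3 fails.* Then Lemma A.6 applies. □

### A.6 Theorem 4.9 (Weak Doubling Is Undecidable)

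PROOF. A violation of a safety specification is witnessed by a finite derivation, so the problem is in $\Pi^0_1$. For hardness we simulate two-counter machines [17], using the conventions of §A.4.

Let $E$ be a $(2u,Ku)$-step. By enlarging $K$, assume that it is a power of two and at least $2$. Write $M=K^K=2^c$ and $\ell(u)=\lceil\log_2u\rceil$.

*Approximate exponentials.* Consider the clauses

$$
\begin{aligned}
AtMost(u,v)&\leftarrow v\le2\\
AtMost(u,v)&\leftarrow u'<u\wedge AtMost(u',v')\wedge E(v',v)\\
Gap(u,x,y)&\leftarrow u=1\wedge x<y\\
Gap(u,x_0,x_M)&\leftarrow E(u',u)\wedge\textstyle\bigwedge_{0\le i<M}Gap(u',x_i,x_{i+1})\\
AtLeast(u,v)&\leftarrow u=1\wedge v\ge2\\
AtLeast(u,v)&\leftarrow E(u',u)\wedge AtLeast(u',v')\wedge Gap(v',1,v).
\end{aligned}
$$

In the generous reading, induction on derivations gives

$$AtMost(u,v)\Rightarrow v\le K^u,\qquad Gap(u,x,y)\Rightarrow y-x\ge u^K,\qquad AtLeast(u,v)\Rightarrow v\ge2^u.\tag{2}$$

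For $Gap$, the inductive step is $M(u')^K=(Ku')^K\ge u^K$. For $AtLeast$, it is $v\ge(v')^K\ge2^{Ku'}\ge2^u$.

In the strict reading, induction on $u$ derives

$$AtMost(u,2^u),\qquad Gap(u,x,y)\ \text{ if } y-x\ge M^{\ell(u)},\qquad AtLeast\big(u,2^{(c+1)^{\ell(u)}}\big).\tag{3}$$

For $u\ge2$, use $u'=u-1$ in the first fact. In the other two, use $u'=\lceil u/2\rceil$, for which $\ell(u')=\ell(u)-1$. The last fact also uses $2^{(c+1)e}-1\ge M^e$ for $e\ge1$.

*Towers absorb the error.* Choose an integer $d\ge1$ such that $K^u\le2^{u^d}$ and $(c+1)^{\ell(u)}\le u^d$ for all $u\ge2$. Choose $T_0\ge d+1$ with $T_0^{d+1}<2^{T_0}$, and put

$$T_{n+1}=2^{T_n},\qquad U_0=T_0,\qquad U_{n+1}=2^{U_n^d}.$$

Then $U_n^{d+1}<T_{n+1}$ for all $n$. Indeed, by induction,

$$U_{n+1}^{d+1}=2^{(d+1)U_n^d}\le2^{U_n^{d+1}}<T_{n+2}.$$

A *register* is a pair $(h,l)$, initially $(T_0,T_0)$. A *tick* replaces it by a pair $(h',l')$ with $AtLeast(h,h')$ and $AtMost(l,l')$. After $n$ ticks:

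- in the generous reading, (2) gives $h\ge T_n$ and $l\le U_n$; and
- in the strict reading, the choices in (3) give $h\le U_n$ and $l=T_n$.

Suppose registers $A$ and $B$ have ticked $m$ and $n$ times, and consider the test $h_A\le l_B$. In the generous reading, it implies $T_m\le U_n<T_{n+1}$, so $m\le n$. With the choices in (3), it succeeds whenever $m<n$, because $U_m<T_{m+1}\le T_n$.

*Counters.* Represent a counter by two registers $A$ and $B$, and tick $B$ once at the start. An increment ticks $A$ twice, and a decrement ticks $B$ twice. Then $m$ is even and $n$ is odd, so they are never equal. The counter is zero exactly when $m<n$, and positive exactly when $n<m$. Guard its zero branch by $h_A\le l_B$ and its decrement branch by $h_B\le l_A$.

Use one predicate for each control state of the machine, and a predicate $Halt$ for reaching the halting state. In the generous reading, every derivation follows the machine's true run. In the strict reading, every finite prefix of that run is derivable.

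Let $\bar z_N$ be the intended extra arguments from §A.4. By the transfer principle, the machine halts if and only if $Halt(\bar z_N)$ is derivable for some $N$. It therefore runs forever exactly when the safety specification

$$\forall\bar z.\ Halt(\bar z)\Rightarrow\forall N.\ \bar z\ne\bar z_N$$

holds. This proves $\Pi^0_1$-hardness. The negation of this specification is positive, and the language has only one program, so realizability for positive specifications is undecidable too. □

### A.7 Theorem 4.1 (Dichotomy)

PROOF. If $\Gamma$ passes the facet test, Theorems 4.8 and 4.3 give case (A).

If it fails, Theorems 4.8 and 4.9 give the claims about safety and realizability. Some CHC system over $\Gamma$ must then fail to converge, since otherwise UNROLL would decide safety. Theorem 4.4 gives the equivalence with true arithmetic, and Theorem 4.3 shows that $\Gamma$ is neither rising nor falling.

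Thus case (A) holds exactly when the test passes. Pieces, recession cones, and facets are computable, so the test is effective. □

### A.8 Corollaries 5.1 and 5.2

PROOF OF COROLLARY 5.1. We first show that the listed inequalities are rising. On the variables it mentions, an inequality with coefficients of one sign defines a finite set or an upward-closed set. In both cases it is a finite disjunction of conjunctions of unary predicates.

Now consider the second form. If $c>-1$, it implies $z\ge x_i$ for all $i$, so it is a rising rule. Otherwise all $a_i>1$. Choose $M$ with $(a_i-1)M+c\ge0$ for all $i$. Split each $x_i$ into the cases $0,\dots,M$ and $x_i>M$, and substitute the fixed values. In each case the inequality implies $z\ge x_i$ for the remaining variables, so it is rising.

Conversely, consider an inequality $a\cdot x\ge c$ that is not listed. Suppose it has exactly one positive coefficient, and write it as $z\ge\sum_ia_ix_i+c$. There is an $i$ such that either $a_i<1$, or $a_i=1$ and $c\le-1$. Setting the other $x_j$ to zero gives $x_i\le(z-c)/a_i$. With a large constant origin $o_N$, this is one of the steps in Lemma A.1.

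Otherwise it has at least two positive coefficients and a negative one. Choose a point on $a\cdot x=0$ with distinct positive coordinates, whose smallest coordinate has a positive coefficient. This is possible because another variable with a positive coefficient can balance the equation. The piece with the ordering of this point has $a$ as an unsorted normal, so the facet test fails. □

PROOF OF COROLLARY 5.2. Represent an integer by a sign tag and an absolute value, giving zero the positive tag. Split each clause according to the signs of its variables. This translates semantics over $\Gamma$ into semantics over $|\Gamma|$ and preserves stages. In particular, the base relations and $x+y=0$ become positive combinations of base relations.

Conversely, the constraints $x\ge0$ and $x+y=0$ define every relation of $|\Gamma|$ from $\Gamma$. Both translations extend to specifications, and preserve the safety and positive forms. Theorem 4.1 applied to $|\Gamma|$ gives the result. □
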